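\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\def\qed{\rule{2mm}{2mm}}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\FDR}{\mathrm{FDR}}

\begin{document}

\title{The Worst-Case False Discovery Rate in Hierarchical Multiple Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hierarchical testing, one rule is applied to families of hypotheses arranged in a tree, and a family is tested only if its parent hypothesis is rejected. We study the false discovery rate (FDR) of all discoveries combined, when each null $p$-value is valid conditionally on the other $p$-values, as it is under independence. For every monotone rule, the worst-case FDR over finite trees lies between $\Lambda$ and $\Lambda/(1-\Lambda/2)$. Here $\Lambda$ is the supremum of the mean number of false rejections in a single random family that averages at most one rejection. For Yekutieli's procedure, which applies the Benjamini--Hochberg rule at level $q$ in each family, the worst-case FDR over trees of depth at most $L$ is within $4q$ of $\sqrt q\cos\{\pi/(L+1)\}$. This order is reached with independent Monte Carlo $p$-values, so independence alone does not give control at any fixed multiple of $q$. Under independence and Yekutieli's additional shape condition, we prove the bound $31q/11$ and show that its constant is the best possible. The step-down rule with the same critical constants needs no shape condition and has worst-case FDR exactly $2q$ for $q<1/2$. In contrast, a step-up rule with FDR at most $\alpha$ for all trees and all independent $p$-values cannot exceed Hochberg's familywise critical constants at any rank below $1/\alpha$.
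\end{abstract}

\noindent AMS 2000 subject classifications: Primary 62J15

\noindent KEY WORDS: Branching process, false discovery rate, fixed sequence, hierarchical testing, marginal false discovery rate, Monte Carlo $p$-values.

\section{Introduction}

Large studies are often organized so that one discovery raises a new set of questions. A significant gene set leads to tests of its genes, and a significant brain region to tests of its subregions. The hypotheses then form a tree of families. A convenient way to analyze such a tree is to choose a rule for a single family and apply it to every family that is reached. Nothing needs to be known about the parts of the tree that are never opened. The discoveries are reported together, so it is their combined false discovery rate (FDR) that matters.

The standard method of this kind is due to Yekutieli (2008). It applies the BH procedure of Benjamini and Hochberg (1995) at level $q$ in each family. Yekutieli bounded its FDR by $2\delta^*q$, where the constant $\delta^*$ was evaluated numerically as about $1.44$. His argument assumes independent $p$-values, uniform under the null, and a shape condition on the distributions of the false null $p$-values. The result is commonly summarized as FDR control under independence.

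Later work developed other methods. Lynch, Guo, Sarkar and Finner (2017) treated the fixed sequence, in which every family has one member, as the first step towards general hierarchies. They obtained step-down procedures with sharp or nearly sharp FDR bounds, with no condition on the marginal distributions of the false null $p$-values. Grandhi et al.\ (2026) continue this line. Lynch and Guo (2016) and Ramdas et al.\ (2019) gave procedures for trees and directed acyclic graphs, with critical constants that depend on the number of leaves of the whole structure. Benjamini and Bogomolov (2014) and Bogomolov et al.\ (2021) control a different quantity, an average of error proportions over the selected families. To our knowledge, it has remained unknown which rules for a single family control the combined FDR on every tree, and how large the FDR of Yekutieli's procedure can be.

Our first result addresses the general question. We assume that each null $p$-value is valid given the other $p$-values. For any monotone rule, we show that the worst case over all trees is governed by one number $\Lambda$, defined in terms of a single family. It is exactly the worst-case value of the FDR modified by adding one to the number of discoveries, and it determines the worst-case FDR itself up to a factor $1/(1-\Lambda/2)$. The least favorable trees are those in which the discoveries form a critical branching process. A dual formula for $\Lambda$ shows that the rule must control, within each family, the marginal FDR of Foster and Stine (2008).

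Our second result is that the BH rule meets this requirement poorly. On trees of depth at most $L$, the worst-case FDR of Yekutieli's procedure is
\[
\sqrt q\,\cos\frac{\pi}{L+1}+O(q),
\]
uniformly in $L$. To guarantee level $\alpha$ on all trees one must therefore take $q$ of about $\alpha^2$. The lower bound uses mutually independent $p$-values of the kind produced by Monte Carlo tests when the effects are strong. It does not contradict Yekutieli's theorem, since such $p$-values violate his shape condition. It shows that the theorem fails without that condition, whatever constant replaces $2.88$. With the condition and independence, we show that the best constant is $31/11$.

Finally, we find that step-down and step-up rules behave very differently on trees. For a class of linear step-down rules we compute the worst-case FDR exactly. With the BH critical constants and $q<1/2$ it is $2q$, without any shape condition. The fixed sequence rule of Lynch et al.\ (2017) for independent $p$-values also loses only a bounded factor at small levels. No step-up rule that is valid for all trees and all independent $p$-values can improve on the critical constants of Hochberg (1988) at ranks below $1/\alpha$.

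Two of our tools come from earlier work. The use of monotonicity to compare a null rejection with the total number of discoveries is familiar from online testing (Javanmard and Montanari, 2018; Ramdas et al., 2017). Recomputing the BH rule after setting one $p$-value to zero is a standard device, used for several families by Yekutieli (2008) and Zrnic et al.\ (2020). The expected number of false rejections of the BH procedure was studied by Finner and Roters (2001).

Section 2 gives definitions and assumptions. Section 3 treats general rules, and Section 4 the BH rule. Section 5 contains concluding remarks. The lemmas are proved in the Appendix.

\section{Preliminaries}

A \emph{hierarchy} is a finite set of hypotheses divided into families. One family, the root, is at level $1$. Each other family is at some level $\ell\ge2$ and has one parent hypothesis at level $\ell-1$. A hypothesis is the parent of at most one family. The largest level is the \emph{depth}.

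A \emph{rule} assigns, for each $n$, a set of rejected indices to each vector in $[0,1]^n$, in a measurable way. We always assume that it rejects everything at the zero vector. The rule is \emph{monotone} if decreasing a $p$-value never removes an index from the rejected set.

\begin{definition} \emph{(Hierarchical procedure)}
\begin{enumerate}
\item Apply the rule to the root family.
\item Whenever a parent hypothesis is rejected, apply the rule to its family.
\end{enumerate}
\end{definition}

For a family $f$ of size $n_f$, let $R_f$ be the number of hypotheses that the rule rejects when applied to $f$. Let $V_f$ and $S_f$ count the true and the false null hypotheses among them. These counts are defined whether or not $f$ is reached. Let $D_f$ be the indicator that $f$ is reached; it does not depend on the $p$-values in $f$. Any expression multiplied by $D_f$ is read as zero when $D_f=0$. We put
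\[
R=\sum_fD_fR_f,\qquad V=\sum_fD_fV_f,\qquad \FDR=E\left(\frac V{R\vee1}\right).
\]
Each reached family other than the root has its own rejected parent. Hence
\begin{equation}\label{count}
\sum_fD_f\le R+1 .
\end{equation}

Given critical constants $0<c_1\le\dots\le c_n<1$ and ordered $p$-values $P_{(1)}\le\dots\le P_{(n)}$, the \emph{step-up rule} takes the largest $r$ with $P_{(r)}\le c_r$. The \emph{step-down rule} takes the largest $r$ with $P_{(j)}\le c_j$ for all $j\le r$. Each rejects the $r$ hypotheses with $P_i\le c_r$, and rejects nothing if there is no such $r$. Both rules are monotone. The BH rule at level $q\in(0,1)$ is the step-up rule with $c_j=jq/n$.

We use two assumptions on the $p$-values. Write $P_{-i}$ for all $p$-values other than $P_i$.

\begin{definition} \emph{(Conditional validity)}
The $p$-values are conditionally valid if, for every true null hypothesis $i$,
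\begin{equation}\label{valid}
\Pr(P_i\le x\mid P_{-i})\le x,\qquad 0\le x\le1 .
\end{equation}
\end{definition}

By \emph{independence} we mean that all $p$-values are mutually independent and that the true null $p$-values satisfy $\Pr(P_i\le x)\le x$. Independence implies (\ref{valid}). So does the weaker assumption in Theorem 4.2 of Lynch et al.\ (2017), which allows dependence among the false null $p$-values.

\begin{definition} \emph{(Shape condition)}
The true null $p$-values are uniform on $[0,1]$, and $\Pr(P_i\le x)/x$ is non-increasing on $(0,1]$ for every false null hypothesis $i$.
\end{definition}

This is the condition of Yekutieli (2008). Its second part holds for concave distribution functions. We assume it only in Section 4.2.

A \emph{family model} consists of a size $n\ge0$, a set of true null hypotheses, and a joint distribution of $n$ $p$-values. It is \emph{valid} if (\ref{valid}) holds within the family. The empty family, with $R_f=0$, is allowed. A \emph{mixture} is a random choice among finitely many family models, and expectations for a mixture include this choice. A \emph{sure family} consists of false null hypotheses that are all rejected with probability one.

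\begin{definition} \emph{(Index of a rule)}
The index of a rule is
\[
\Lambda=\sup\{E(V_f):\ E(R_f)\le1\},
\]
where the supremum is over mixtures of valid family models.
\end{definition}

Clearly $0\le\Lambda\le1$.

\section{General Hierarchical Procedures}

We first relate the worst-case FDR of a monotone rule to its index. We then compare step-down and step-up rules.

\subsection{Procedures based on monotone rules}

\begin{theorem}\label{general}
Consider a monotone rule with index $\Lambda$.
\begin{itemize}
\item[(i)] $\Lambda$ is the smallest value of $a+b$ over all $a,b\ge0$ such that
\begin{equation}\label{linear}
E(V_f)\le aE(R_f)+b\quad\text{for every valid family model.}
\end{equation}
\item[(ii)] With suprema over all hierarchies and all conditionally valid $p$-values,
\[
\sup E\left(\frac V{R+1}\right)=\Lambda
\qquad\text{and}\qquad
\Lambda\le\sup\FDR\le\frac{\Lambda}{1-\Lambda/2}.
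\]
\end{itemize}
\end{theorem}

The proof rests on two lemmas. The first allows random weights to be inserted in (\ref{linear}).

\begin{lemma}\label{tilt}
Suppose that a rule satisfies (\ref{linear}) and that the $p$-values of a hierarchy are conditionally valid. Let $\chi\ge0$ be a bounded measurable function of all the $p$-values that is non-decreasing in each $p$-value of the family $f$. Then
\[
E(\chi V_f)\le E\{\chi\,(aR_f+b)\}.
\]
\end{lemma}

The second builds a hierarchy from given family models.

\begin{lemma}\label{build}
Let $z_1,\dots,z_L>0$. For each $\ell=2,\dots,L$, let a mixture with $E(V_f)\ge v_\ell\ge0$ be given, and put
\[
y=\sum_{\ell=2}^Lz_{\ell-1}v_\ell\Big/\sum_{\ell=1}^Lz_\ell .
\]
Fix a sure family of each size. Consider the hierarchies of depth at most $L$ whose families are independent of one another, each being one of these sure families or a component of one of the mixtures.
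\begin{itemize}
\item[(i)] If the $\ell$th mixture has $E(R_f)\le z_\ell/z_{\ell-1}$ for every $\ell$, then the supremum of $E\{V/(R+1)\}$ over these hierarchies is at least $y$.
\item[(ii)] If the $\ell$th mixture has $E(S_f)\le z_\ell/z_{\ell-1}$ for every $\ell$, then this supremum is at least $y/(1+y)$.
\end{itemize}
\end{lemma}

Since $\FDR\ge E\{V/(R+1)\}$, these are also lower bounds for the worst-case FDR. We often use the lemma with one mixture at all levels, with $v_\ell=v$, $z_\ell=1$ and $L\to\infty$. In that case $y\to v$.

\medskip
Proof of Theorem \ref{general}. For $\mu\ge0$, let $\varphi(\mu)$ be the supremum of $E(V_f)$ over mixtures of valid models with $E(R_f)\le\mu$. This function is non-decreasing and satisfies $0\le\varphi(\mu)\le\mu$. It is concave, because a mixture of mixtures is a mixture. It therefore has a supporting line $a\mu+b$ at $\mu=1$. Here $a\ge0$, $b\ge\varphi(0)=0$ and $a+b=\varphi(1)=\Lambda$, and (\ref{linear}) holds. Conversely, (\ref{linear}) extends to mixtures and gives $\Lambda\le a+b$. This proves (i).

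The lower bounds in (ii) follow from Lemma \ref{build}(i) with $z_\ell=1$ and $L\to\infty$, since independent valid families have conditionally valid $p$-values.

For the upper bounds, take $a,b$ as in (i) with $a+b=\Lambda$. When $D_f=1$,
\begin{equation}\label{decomp}
R=C+\sum_{j\in f:\ j\text{ rejected}}w_j .
\end{equation}
Here $C$ counts the rejections outside $f$ and its descendants, and $w_j\ge1$ counts $j$ together with the rejections that would follow below it. Neither $C$ nor the $w_j$ depends on the $p$-values in $f$. By monotonicity, $D_f/(R+1)$ is non-decreasing in those $p$-values. Lemma \ref{tilt} and (\ref{count}) give
\[
E\left(\frac V{R+1}\right)\le E\left(\frac{aR+b\sum_fD_f}{R+1}\right)\le a+b .
\]

For the FDR we use the weights
\[
\chi_f=\frac{D_f}{R+\ind{V_f=0}} .
\]
Suppose $D_f=1$. If the rejected set in $f$ grows, then $R$ increases by at least one by (\ref{decomp}), while the indicator decreases by at most one. So $\chi_f$ is again non-decreasing in the $p$-values of $f$. We have $\sum_f\chi_fV_f=V/(R\vee1)$ and $\sum_f\chi_fR_f\le1$. At most $V$ reached families have $V_f>0$. Hence, for $R\ge1$,
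\[
\sum_f\chi_f\le\frac{\sum_fD_f}{R+1}+\frac V{R(R+1)}\le1+\frac V{2R},
\]
and for $R=0$ the sum equals one. Lemma \ref{tilt} now yields $\FDR\le a+b+(b/2)\FDR$. Since $b\le\Lambda$, the result follows. \qed

\begin{remark}\rm
For FDR control at level $\alpha$ on all hierarchies under (\ref{valid}), the condition $\Lambda\le\alpha$ is necessary and $\Lambda\le\alpha/(1+\alpha/2)$ is sufficient. At $\alpha=0.05$, it suffices that $\Lambda\le0.0487$. When $a>0$, inequality (\ref{linear}) says that $E(V_f)/\{E(R_f)+\eta\}\le a$ with $\eta=b/a$. This ratio is the marginal FDR of Foster and Stine (2008). A monotone rule must control it within families in order to control the ordinary FDR on trees.
\end{remark}

\begin{remark}\rm
Suppose each family is ordered and is tested by the fixed sequence rule of Lynch et al.\ (2017, Theorem 3.2) at level $q<1/2$. This rule compares the $j$th hypothesis with $c_j=jq/\{1+(j-1)q\}$ and stops at the first acceptance. If the $j$th hypothesis is true, (\ref{valid}) gives $\Pr(R_f\ge j)\le c_j\Pr(R_f\ge j-1)$, that is,
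\[
\Pr(R_f\ge j)\le\frac{jq}{1-q}\Pr(R_f=j-1).
\]
Summing over the true hypotheses gives (\ref{linear}) with $a=b=q/(1-q)$. The FDR on every hierarchy is therefore at most $2q/(1-2q)$.
\end{remark}

\subsection{Procedures based on step-down and step-up rules}

For the following step-down rules, the worst-case FDR can be found exactly.

\begin{theorem}\label{stepdown}
Let $0<b\le2a$ and $a+b<1$. In each family of size $n$, use the step-down rule with critical constants
\[
c_j=\frac{b+a(j-1)}n,\qquad j=1,\dots,n .
\]
The supremum of the FDR over all hierarchies and all conditionally valid $p$-values is $a+b$. The supremum under independence is the same. In particular, it is $2q$ for $c_j=jq/n$ with $q<1/2$.
\end{theorem}

We need some notation, which is used again in Section 4.2. For a hypothesis $i$ in the family $f$, let $I_i$ indicate that the rule rejects $i$ when applied to $f$. Let $J_i$ be the value of $R_f$ when $P_i$ is replaced by $1$. Let $K_i$ and $T_i$ be the values of $R_f$ and $R$ when $P_i$ is replaced by $0$. Then $J_i$, $K_i$ and $T_i$ are functions of $P_{-i}$.

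\begin{lemma}\label{loo}
Consider a step-up or step-down rule. If $I_i=1$, then $K_i=R_f$ and $T_i=R$. Moreover, let $0\le b\le2a$, and suppose that for every family $f$ and every true null hypothesis $i\in f$,
\begin{equation}\label{each}
E\left(\frac{D_fI_i}{T_i}\right)\le\frac1{n_f}E\left\{\frac{D_f(aJ_i+b)}{T_i}\right\}.
\end{equation}
Then $\FDR\le a+b$.
\end{lemma}

Proof of Theorem \ref{stepdown}. We have $J_i\le n-1$, and exactly $J_i$ of the other $p$-values in the family are at most $c_{J_i+1}$. If $P_i>c_{J_i+1}$, the rule makes at most $J_i$ rejections and does not reject $i$. Thus
\[
I_i\le\ind{P_i\le(aJ_i+b)/n}.
\]
Conditioning on $P_{-i}$ gives (\ref{each}), so $\FDR\le a+b$. Since $J_i\le R_f$, the same display also gives (\ref{linear}).

For the lower bound, take a family with $s\in\{0,1\}$ false null $p$-values equal to zero and $n-s$ independent uniform null $p$-values. Then $R_f=s+V_f$, and (\ref{linear}) gives $E(R_f)\le(s+b)/(1-a)$.

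As $n\to\infty$, the numbers of null $p$-values in $[0,c_1],(c_1,c_2],\dots$ converge jointly to independent Poisson variables $\xi_0,\xi_1,\dots$ with means $b,a,a,\dots$. Hence $R_f$ converges in distribution to
\[
\min\{r\ge0:\ s+\xi_0+\dots+\xi_r\le r\}.
\]
This is the total size of a branching process with $s+\xi_0$ ancestors and mean offspring $a$. Its mean is $(s+b)/(1-a)$. By Fatou's lemma and the upper bound, $E(R_f)$ converges to this value.

Now choose $s=1$ with probability $1-a-b$, and $s=0$ otherwise. This mixture has $E(R_f)\le1$ and $E(V_f)\to a+b$. Lemma \ref{build}(i) completes the proof. \qed

\medskip
A step-up rule can reject $k$ moderately small $p$-values together when it would reject none of them separately. The next theorem shows that this ability is severely limited on trees. A rule is \emph{symmetric} if permuting the $p$-values permutes the rejections in the same way.

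\begin{theorem}\label{barrier}
Consider a symmetric monotone rule that never rejects a $p$-value equal to one. Suppose that $\FDR\le\alpha$ on every hierarchy under independence. If the rule makes a rejection when $k<1/\alpha$ of $n$ $p$-values equal $p$ and the others equal one, then $p\le\alpha/(n-k+1)$. In particular, a step-up rule with this guarantee satisfies
\[
c_k\le\frac\alpha{n-k+1}\qquad\text{for all }k\le n\text{ with }k<1/\alpha .
\]
\end{theorem}

Proof. Let $k'$ be the smallest number of entries equal to $p$ that produces a rejection when the other entries equal one. Then $1\le k'\le k$. Take $k'-1$ false null $p$-values equal to $p$. Let the remaining $p$-values be null and independent, each equal to $p$ with probability $p$ and to one otherwise. Let $N$ count the null $p$-values equal to $p$.

If $N=0$, nothing is rejected. If $N\ge1$, symmetry and monotonicity show that exactly the entries equal to $p$ are rejected. Hence $V_f=N$ and $R_f\le kV_f$.

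Use this model with probability $1/\max\{1,E(R_f)\}$, and the empty family otherwise. Lemma \ref{build}(i) gives
\[
\alpha\ge\frac{E(V_f)}{\max\{1,E(R_f)\}}\ge\min\left\{(n-k+1)p,\ \frac1k\right\}.
\]
Since $1/k>\alpha$, the first claim follows. For a step-up rule, take $p=c_k$. \qed

\begin{remark}\rm
The constants $\alpha/(n-k+1)$ are those with which Hochberg (1988) controls the familywise error rate. In a large family at $\alpha=0.05$, the first nineteen constants of a step-up rule can thus be hardly larger than the Bonferroni level. By Theorem \ref{stepdown}, a step-down rule can use $k\alpha/(2n)$ at every rank $k$. It can also use a slope arbitrarily close to $\alpha/n$, at the cost of a smaller first constant.
\end{remark}

\section{The Hierarchical BH Procedure}

In this section every family is tested by the BH rule at level $q\in(0,1)$.

\subsection{The FDR without the shape condition}

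\begin{theorem}\label{root}
Let $W_L(q)$ be the supremum of the FDR over hierarchies of depth at most $L$ and conditionally valid $p$-values. For all $L\ge2$ and $0<q<1$,
\[
\sqrt q\cos\frac\pi{L+1}-\frac32q\ \le\ W_L(q)\ \le\ \sqrt q\cos\frac\pi{L+1}+(e+1)q .
\]
The lower bound still holds if the supremum is restricted to models of the following form: for some integer $B$, every false null $p$-value equals $1/B$, and the true null $p$-values are independent and uniform on $\{1/B,2/B,\dots,1\}$. It also holds if these true null $p$-values are instead uniform on $[0,1]$.
\end{theorem}

The first of these models describes independent Monte Carlo tests with $B-1$ resamples when the effects are very strong. For the upper bound we need inequalities of the form (\ref{linear}) for the BH rule.

\begin{lemma}\label{bh}
For the BH rule, every valid family model and every $x>0$,
\[
E(V_f)\le eq\,E(R_f)+\frac{\sqrt q}2\left\{xE(R_f)+\frac1x\right\}.
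\]
\end{lemma}

Proof of Theorem \ref{root}. Put $\gamma=\cos\{\pi/(L+1)\}$ and $s_\ell=\sin\{\ell\pi/(L+1)\}$. Then $s_0=s_{L+1}=0$ and
\begin{equation}\label{sine}
s_{\ell-1}+s_{\ell+1}=2\gamma s_\ell,\qquad \ell=1,\dots,L .
\end{equation}

We begin with the upper bound. In any one family, Lemma \ref{loo} and (\ref{valid}) give the usual inequality
\begin{equation}\label{usual}
E\left(\frac{V_f}{R_f\vee1}\right)\le\sum_{i\in f,\ i\text{ true}}E\left(\frac{\ind{P_i\le qK_i/n_f}}{K_i}\right)\le q .
\end{equation}
The root family therefore contributes at most $q$ to the FDR.

For a family at level $\ell\ge2$, apply Lemma \ref{bh} with $x=s_{\ell-1}/s_\ell$, and then Lemma \ref{tilt} with $\chi=D_f/(R\vee1)$. This weight is non-decreasing in the $p$-values of $f$ by (\ref{decomp}). Let $Z_\ell$ be the number of rejections at level $\ell$. At most $Z_{\ell-1}$ families are reached at level $\ell$, so
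\[
\FDR\le q+eq+\frac{\sqrt q}2E\left\{\frac1{R\vee1}\sum_{\ell=2}^L\left(\frac{s_{\ell-1}}{s_\ell}Z_\ell+\frac{s_\ell}{s_{\ell-1}}Z_{\ell-1}\right)\right\}.
\]
By (\ref{sine}), each of $Z_1,\dots,Z_L$ has coefficient $2\gamma$ in the sum. The sum is thus $2\gamma R$, and the upper bound follows.

For the lower bound, fix an integer $k\ge1$ and let $n=\lfloor qkB\rfloor$. For large $B$ we have $n\ge k$ and
\[
\frac{q(k-1)}n<\frac1B\le\frac{qk}n .
\]
Take a family of size $n$ with $k-1$ false null $p$-values equal to $1/B$ and with true null $p$-values of either kind in the theorem. If some null $p$-value is at most $1/B$, then all $p$-values at most $1/B$ are rejected. Hence
\begin{equation}\label{vlow}
E(V_f)\ge\frac{n-k+1}B\longrightarrow qk\qquad(B\to\infty).
\end{equation}
If $V_f=0$, then $R_f\le k-1$, so the rejection threshold is below $1/B$ and $S_f=0$. If $V_f\ge1$, then $V_f/R_f\ge1/k$. By (\ref{usual}),
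\begin{equation}\label{sup}
\Pr(V_f\ge1)\le qk,\qquad E(S_f)\le qk(k-1).
\end{equation}

Put $z_\ell=s_\ell^2$. At level $\ell$, use the largest integer $k=k_\ell\ge1$ such that $qk(k-1)\le z_\ell/z_{\ell-1}$. Then
\[
q(k_\ell+1/2)^2>qk_\ell(k_\ell+1)>z_\ell/z_{\ell-1},
\]
and so $qk_\ell>\sqrt q\,s_\ell/s_{\ell-1}-q/2$. Families of false null $p$-values equal to $1/B$ are sure once $1/B\le q$. We may therefore apply Lemma \ref{build}(ii). As $B\to\infty$, the quantity $y$ in that lemma tends to
\[
\frac{\sum_{\ell=2}^Ls_{\ell-1}^2\,qk_\ell}{\sum_{\ell=1}^Ls_\ell^2}
\ \ge\ \sqrt q\,\frac{\sum_{\ell=2}^Ls_{\ell-1}s_\ell}{\sum_{\ell=1}^Ls_\ell^2}-\frac q2
\ =\ \gamma\sqrt q-\frac q2 .
\]
The equality comes from multiplying (\ref{sine}) by $s_\ell$ and summing. With $y_0=\max(0,\gamma\sqrt q-q/2)\le\sqrt q$, we obtain
\[
W_L(q)\ge\frac{y_0}{1+y_0}\ge y_0-y_0^2\ge\gamma\sqrt q-\frac32q . \quad\qed
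\]

\begin{remark}\rm
Two levels already give a worst-case FDR of $\sqrt q/2+O(q)$. Over all depths it is $\sqrt q+O(q)$. The largest $q$ that guarantees level $\alpha$ on all hierarchies under independence is therefore $\alpha^2\{1+O(\alpha)\}$ as $\alpha\to0$.
\end{remark}

\begin{remark}\rm
The effect occurs with ordinary family sizes. Let $q=0.01$ and $B=1000$. Take families of $110$ hypotheses, of which $10$ are false with $p$-value $0.001$. This is the case $k=11$ above, so $V_f\ge R_f/11$ always. Also
\[
E(R_f)\ge10(1-0.999^{100})+0.1>1.05 .
\]
Start from a large sure root family, and place such a family below every hypothesis down to depth $L$. The expected number of discoveries grows from level to level, so the root becomes negligible. As the size of the root and then $L$ increase, the limiting FDR is at least $1/11\approx0.091$. For comparison, $2.88q=0.0288$.
\end{remark}

\subsection{The FDR under the shape condition}

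\begin{theorem}\label{shape}
Let $W^*(q)$ be the supremum of the FDR over all hierarchies with independent $p$-values that satisfy the shape condition. Then
\[
\frac{31q}{11+97q}\le W^*(q)\le\frac{31}{11}\,q .
\]
Hence $31/11$ is the smallest constant $c$ such that $W^*(q)\le cq$ for all $q$.
\end{theorem}

For $K\ge1$, let $U_{(1)}\le\dots\le U_{(K-1)}$ be the order statistics of $K-1$ independent uniform variables. Put $U_{(0)}=0$ and
\[
\rho_K=E\left[\max\{0\le l\le K-1:\ U_{(l)}\le l/K\}\right].
\]

\begin{lemma}\label{rho}
For every $K\ge1$, $11K\le18\rho_K+13$. Equality holds for $K=2$ and $K=3$, where $\rho_2=1/2$ and $\rho_3=10/9$.
\end{lemma}

Proof of Theorem \ref{shape}. The upper bound starts with a comparison with uniform variables, following the approach of Yekutieli (2008). Fix a true null hypothesis $i$ in a family $f$ of size $n$. If $I_i=1$, then $P_i\le qK_i/n$. Therefore
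\begin{equation}\label{first}
E\left(\frac{D_fI_i}{T_i}\right)\le\frac qnE\left(\frac{D_fK_i}{T_i}\right).
\end{equation}

Let $A$ be the set rejected in $f$ when $P_i$ is replaced by zero. Condition on $A$ and on all $p$-values outside $f$. This fixes $D_f$, $T_i$ and $K=K_i=|A|$. The event that $A$ takes a given value is the intersection of two events. The first is that $P_j\le qK/n$ for all $j\in A\setminus\{i\}$. The second is that, for each $l\ge1$, the $l$th smallest $p$-value in $f\setminus A$ exceeds $q(K+l)/n$.

It follows that the $K-1$ variables $nP_j/(qK)$, $j\in A\setminus\{i\}$, are conditionally independent. By the shape condition, their conditional distribution functions satisfy
\[
\frac{\Pr(P_j\le uqK/n)}{\Pr(P_j\le qK/n)}\ge u,\qquad 0\le u\le1 .
\]
If $l$ of these variables are at most $l/K$, then $J_i\ge l$. The conditional mean of $J_i$ is therefore at least $\rho_K$. By Lemma \ref{rho}, $qK$ is at most the conditional mean of $(18qJ_i+13q)/11$. Together with (\ref{first}), this is (\ref{each}) with $a=18q/11$ and $b=13q/11$. Lemma \ref{loo} gives the upper bound.

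For the lower bound, let $K\in\{2,3\}$. Take $n$ independent $p$-values, of which $K-1$ are false null and uniform on $[0,qK/n]$, and the rest are true null and uniform on $[0,1]$. Every null $p$-value at most $qK/n$ is rejected, so $E(V_f)\ge qK(1-2/n)$.

When $V_f=0$, the count $S_f$ is at most the largest $l$ such that $l$ false null $p$-values are at most $ql/n$. This largest $l$ has mean $\rho_K$. As in (\ref{sup}), $\Pr(V_f\ge1)\le qK$. Hence
\[
E(S_f)\le\rho_K+(K-1)qK\le\rho_K+6q .
\]
Choose $K=2$ with probability $2/11$ and $K=3$ with probability $9/11$. Then $\rho_K$ has mean $1$ and $K$ has mean $31/11$. Use this mixture with probability $1/(1+6q)$, and the empty family otherwise. The result has $E(S_f)\le1$ and
\[
E(V_f)\ge(1-2/n)\,v,\qquad v=\frac{31q}{11(1+6q)} .
\]
Independent false null $p$-values that are uniform on $[0,q]$ give sure families satisfying the shape condition. Lemma \ref{build}(ii), with $n,L\to\infty$, yields $W^*(q)\ge v/(1+v)=31q/(11+97q)$. \qed

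\begin{remark}\rm
An inequality of the form $K\le\delta(\rho_K+1)$ requires $\delta\ge128/89\approx1.438$, because $\rho_4=57/32$. This agrees with Yekutieli's numerical value $1.44$. The sharp constant is obtained by giving different weights to discoveries and to reached families.
\end{remark}

\begin{remark}\rm
Theorem \ref{shape} provides a remedy for Monte Carlo tests. Suppose the $p$-values are independent and take values in $\{1/B,\dots,1\}$, with uniform probabilities under the null and non-increasing probabilities under the alternative. Replace $P_i$ by $P_i-U_i/B$, where the $U_i$ are independent uniform variables, independent of the data. The new $p$-values satisfy the shape condition. They are smaller than the old ones, so every discovery is retained, and the FDR is now at most $31q/11$.
\end{remark}

\section{Concluding Remarks}

Under conditional validity, the behavior of a monotone rule on all trees is governed by its index. FDR control at level $q$ within each family does not make the index of order $q$, as the BH rule shows. For FDR control at level $\alpha$ on a tree, our results support two choices. The BH rule may be used with $q=11\alpha/31$ if the $p$-values are independent and satisfy the shape condition. Its step-down version may be used with $q=\alpha/2$ under conditional validity alone.

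Conditional validity cannot simply be replaced by the positive regression dependence of Benjamini and Yekutieli (2001). If $n$ true null hypotheses share one uniform $p$-value, the BH rule has $E(V_f)=E(R_f)=qn$. Lemma \ref{build}(i) then gives hierarchies of depth two with FDR arbitrarily close to one. We have not determined whether the factor $1/(1-\Lambda/2)$ in Theorem \ref{general} can be removed for every monotone rule, nor the coefficient of $q$ in Theorem \ref{root}.

\section*{Appendix}

\subsection*{A.1 Proof of Lemma \ref{tilt}}

We may assume $E(\chi)>0$. Let $Q$ be the probability measure with density $\chi/E(\chi)$ with respect to the law of the $p$-values. Let $i\in f$ be a true null hypothesis. Given $P_{-i}$, the weight $\chi$ is non-decreasing in $P_i$, while $\ind{P_i\le x}$ is non-increasing. Chebyshev's association inequality and (\ref{valid}) give
\[
E\left(\chi\ind{P_i\le x}\mid P_{-i}\right)\le x\,E(\chi\mid P_{-i}).
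\]
Thus $Q(P_i\le x\mid P_{-i})\le x$. By averaging, the same bound holds when we condition only on the other $p$-values in $f$. Under $Q$, the family $f$ therefore follows a valid family model. Apply (\ref{linear}) under $Q$ and multiply by $E(\chi)$. \qed

\subsection*{A.2 Proof of Lemma \ref{build}}

Consider (i), and fix $\varepsilon\in(0,1)$. Modify the $\ell$th mixture as follows. With probability $1-\varepsilon$, use it unchanged. With probability $\varepsilon$, use a sure family whose size is a bounded random integer with mean
\[
\frac{z_\ell/z_{\ell-1}-(1-\varepsilon)E(R_f)}\varepsilon\ge0 .
\]
The modified mixture has $E(R_f)=z_\ell/z_{\ell-1}$ and $E(V_f)\ge(1-\varepsilon)v_\ell$.

Build a random hierarchy. Its root is a sure family of size $M$. For $\ell=2,\dots,L$, attach to each hypothesis at level $\ell-1$ an independent draw from the $\ell$th modified mixture. The $M$ branches that start at the root hypotheses are independent and identically distributed, and their sizes are bounded.

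In one branch, the expected number of rejections at level $\ell$ is $z_\ell/z_1$. The expected number of false rejections at level $\ell\ge2$ is at least $(1-\varepsilon)z_{\ell-1}v_\ell/z_1$. By the law of large numbers and bounded convergence,
\[
\lim_{M\to\infty}E\left(\frac V{R+1}\right)\ge(1-\varepsilon)y .
\]
For each $M$, the expectation is an average over fixed hierarchies of the stated form, and one of them attains at least the average. Letting $\varepsilon\to0$ proves (i).

For (ii), modify the mixtures in the same way so that $E(S_f)=z_\ell/z_{\ell-1}$, and attach families only to false null hypotheses. In one branch, the expected number of correct rejections at level $\ell$ is then $z_\ell/z_1$. The bound for the false rejections is unchanged. The limit of $E\{V/(R+1)\}$ is therefore at least $(1-\varepsilon)y/\{1+(1-\varepsilon)y\}$. \qed

\subsection*{A.3 Proof of Lemma \ref{loo}}

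Suppose $I_i=1$. Replacing $P_i$ by zero does not increase the first $R_f$ ordered $p$-values, and leaves the later ones unchanged. The rejected set is therefore unchanged, so $K_i=R_f$ and $T_i=R$. Consequently
\[
\FDR=\sum_f\ \sum_{i\in f,\ i\text{ true}}E\left(\frac{D_fI_i}{T_i}\right).
\]
We claim that, when $D_f=1$,
\begin{equation}\label{point}
\frac{aJ_i+b}{T_i}\le\frac{aR_f}{R\vee1}+\frac b{R+1}.
\end{equation}
If $I_i=0$, then $J_i\le R_f$. Also $T_i\ge R+1$, since replacing $P_i$ by zero keeps every rejection and adds $i$. This gives (\ref{point}). If $I_i=1$, then $T_i=R\ge1$. Also $J_i\le R_f-1$, since a $p$-value equal to one is never rejected. It then suffices that $(b-a)/R\le b/(R+1)$. This is equivalent to $b\le a(R+1)$, which holds because $b\le2a$.

Combine (\ref{each}) with (\ref{point}), and sum over the at most $n_f$ true null hypotheses in each family. By (\ref{count}),
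\[
\FDR\le E\left(\frac{aR}{R\vee1}+\frac{b\sum_fD_f}{R+1}\right)\le a+b . \quad\qed
\]

\subsection*{A.4 Proof of Lemma \ref{bh}}

Let the family have size $n\ge1$, and condition throughout on its false null $p$-values. By repeated use of (\ref{valid}), any $v$ given null $p$-values are all at most $u$ with probability at most $u^v$.

Let $G(k)$ be the number of false null $p$-values at most $qk/n$. For $v\ge1$, put
\[
k_v=\max\{0\le k\le n:\ k-G(k)\le v\},\qquad t_v=qk_v .
\]
These numbers are fixed by the conditioning. If $V_f=v$, then $R_f=k_v$. Indeed, $R_f-G(R_f)=v$, so $k_v\ge R_f$. Then at least $G(k_v)+v\ge k_v$ $p$-values are at most $qk_v/n$, so $R_f\ge k_v$. In particular, $V_f=v$ requires $v$ null $p$-values at most $t_v/n$, and
\[
\Pr(V_f=v)\le\binom nv\left(\frac{t_v}n\right)^v\le\frac{t_v^v}{v!}.
\]

Let $\lambda>e$. The outcomes with $V_f=0$ contribute nothing positive to $E(V_f-\lambda qR_f)$. Hence
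\[
E(V_f-\lambda qR_f)\le\sum_{v\ge1}\max_{t\ge0}\frac{(v-\lambda t)t^v}{v!}=\sum_{v\ge1}\frac{d_v}{\lambda^v},
\qquad d_v=\left(\frac v{v+1}\right)^{v+1}\frac{v^v}{v!},
\]
the maximum being attained at $t=v^2/\{\lambda(v+1)\}$.

We have $d_1=1/4$ and $d_2=16/27<e/4$. For $v\ge3$, Stirling's inequality gives $d_v\le e^{v-1}/\sqrt{2\pi v}<e^{v-1}/4$. Summing the geometric series,
\[
E(V_f-\lambda qR_f)\le\frac1{4(\lambda-e)} .
\]
Remove the conditioning and take $\lambda=e+x/(2\sqrt q)$. \qed

\subsection*{A.5 Proof of Lemma \ref{rho}}

We use the identity of Simes (1986): for $m\ge1$ independent uniform variables and $0\le\theta\le1$, the probability that the $j$th smallest exceeds $j\theta/m$ for every $j$ is $1-\theta$.

Let $J$ be the maximum in the definition of $\rho_K$. The event $J=l$ occurs when exactly $l$ variables are at most $l/K$ and the other $m=K-1-l$ variables satisfy $U_{(l+j)}>(l+j)/K$ for all $j$. Given the first requirement, the second has probability $1/(K-l)$. For $m\ge1$ this is Simes' identity with $\theta=m/(m+1)$, after rescaling $(l/K,1]$, and for $m=0$ it is trivial. With $0^0=1$, we obtain
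\[
K-\rho_K=\sum_{l=0}^{K-1}\binom{K-1}l\left(\frac lK\right)^l\left(1-\frac lK\right)^{K-1-l}=\sum_{l=0}^{K-1}\beta_{K,l},
\]
where $\beta_{K,l}=\binom Kl(l/K)^l(1-l/K)^{K-l}$. We must show that this sum is at most $(7K+13)/18$. For $K=1,2,3$ it equals $1$, $3/2$ and $17/9$. This settles these cases and gives the stated equalities.

Let $K\ge4$. Then $\beta_{K,0}=1$ and $\beta_{K,1}=\beta_{K,K-1}=(1-1/K)^{K-1}\le4/9$. Each of the other $K-3$ terms is less than $7/18$. For $K=4$ the only such term is $3/8$. For $K\ge5$ and $2\le l\le K-2$, Stirling's formula gives
\[
\beta_{K,l}\le\sqrt{\frac K{2\pi l(K-l)}}\le\sqrt{\frac5{12\pi}}<\frac7{18}.
\]
The sum is therefore at most $1+8/9+7(K-3)/18=(7K+13)/18$. \qed

\section*{References}

\begin{description}
\item Benjamini, Y. and Bogomolov, M. (2014). Selective inference on multiple families of hypotheses. \emph{J. Roy. Statist. Soc. Ser. B} 76, 297--318.

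\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. Ser. B} 57, 289--300.

\item Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.

\item Bogomolov, M., Peterson, C. B., Benjamini, Y. and Sabatti, C. (2021). Hypotheses on a tree: new error rates and testing strategies. \emph{Biometrika} 108, 575--590.

\item Finner, H. and Roters, M. (2001). On the false discovery rate and expected type I errors. \emph{Biometrical J.} 43, 985--1005.

\item Foster, D. P. and Stine, R. A. (2008). $\alpha$-investing: a procedure for sequential control of expected false discoveries. \emph{J. Roy. Statist. Soc. Ser. B} 70, 429--444.

\item Grandhi, A., Guo, W., Loh, J. M. and Sarkar, S. (2026). False discovery rate control in ordered sequential testing: rejection-count and fallback procedures. arXiv:2611.20490.

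\item Hochberg, Y. (1988). A sharper Bonferroni procedure for multiple tests of significance. \emph{Biometrika} 75, 800--802.

\item Javanmard, A. and Montanari, A. (2018). Online rules for control of false discovery rate and false discovery exceedance. \emph{Ann. Statist.} 46, 526--554.

\item Lynch, G. and Guo, W. (2016). On procedures controlling the FDR for testing hierarchically ordered hypotheses. arXiv:1612.04467.

\item Lynch, G., Guo, W., Sarkar, S. K. and Finner, H. (2017). The control of the false discovery rate in fixed sequence multiple testing. \emph{Electron. J. Statist.} 11, 4649--4673. arXiv:1611.03146.

\item Ramdas, A., Chen, J., Wainwright, M. J. and Jordan, M. I. (2019). A sequential algorithm for false discovery rate control on directed acyclic graphs. \emph{Biometrika} 106, 69--86.

\item Ramdas, A., Yang, F., Wainwright, M. J. and Jordan, M. I. (2017). Online control of the false discovery rate with decaying memory. \emph{Advances in Neural Information Processing Systems} 30.

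\item Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. \emph{Biometrika} 73, 751--754.

\item Yekutieli, D. (2008). Hierarchical false discovery rate-controlling methodology. \emph{J. Amer. Statist. Assoc.} 103, 309--316.

\item Zrnic, T., Jiang, D., Ramdas, A. and Jordan, M. I. (2020). The power of batching in multiple hypothesis testing. \emph{Proceedings of the 23rd International Conference on Artificial Intelligence and Statistics}.
\end{description}

\end{document}
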